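\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\poa}{{\rm PoA}}
\newcommand{\spoa}{{\rm SPoA}}
\newcommand{\opt}{{\rm OPT}}
\newcommand{\soc}{{\rm sc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\case}[1]{\par\smallskip\noindent\textbf{Case #1.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\sc Selfish square packing: the exact strong price of anarchy
and new bounds for the pure one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the selfish square packing game, axis-parallel squares are packed into
unit bins, and the squares in a bin share its cost in proportion to their
areas. A square may join a bin whenever it can be packed together with the
contents of that bin, rearranged if necessary. Fernandes, Ferreira, Miyazawa
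and Wakabayashi placed the asymptotic pure price of anarchy of this game
between $2.3634$ and $2.6875$, and its asymptotic strong price of anarchy
between $2.076$ and $2.3605$. We improve both ends of the first interval: the
pure price of anarchy is larger than $2.405$ and at most $2.5$. We close the
second interval: the strong price of anarchy equals
$\sum_{i\ge1}(2^{i+1}-3)/(2^i-1)^2=2.07605\ldots$
\end{abstract}

\section{Introduction}

When the users of a resource split its cost, each of them prefers a resource
that is already well used. Bin packing games model this situation. Every item
pays a share of its bin proportional to its size, and changes bins if this
lowers its share. The \emph{price of anarchy}~\cite{KP} compares the number of
bins in the worst stable packing with the minimum number of bins. The
\emph{strong price of anarchy} makes the same comparison for packings that are
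also stable against coalitions.

Bil\`o~\cite{Bilo} introduced the one-dimensional game. His bounds on its
price of anarchy were sharpened by Yu and Zhang~\cite{YZ}, Epstein and
Kleiman~\cite{EK}, and D\'osa and Epstein~\cite{DE}. Its strong price of
anarchy coincides with the ratio of the Subset Sum heuristic~\cite{EK}.
Caprara and Pferschy~\cite{CP} bounded this ratio, and Epstein, Kleiman and
Mestre~\cite{EKM} determined it; it is about $1.6067$.

The two-dimensional game is due to Fernandes, Ferreira, Miyazawa and
Wakabayashi~\cite{FFMW}. They found that the price of anarchy is unbounded for
rectangles, and for squares they proved
\[
2.3634\le\poa\le2.6875\qquad\text{and}\qquad 2.076\le\spoa\le2.3605 .
\]
Their first lower bound rests on a packing of Epstein and van Stee~\cite{EvS},
which gives $2.3638$ when evaluated in full. Later work has dealt with
hypercubes of large dimension~\cite{KMW} and with related area estimates for
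dynamic square packing~\cite{MMSW}. We know of no further progress on the two
intervals above.

We prove that
\[
2.405<\poa\le\frac52\qquad\text{and}\qquad
\spoa=\Lambda:=\sum_{i\ge1}\frac{2^{i+1}-3}{(2^i-1)^2}=2.07605\ldots
\]
Thus the lower bound construction of~\cite{FFMW} for strong equilibria is
optimal. For pure equilibria the gap drops from more than $0.32$ to less than
$0.1$, but the exact value remains open. Both prices are asymptotic, and they
refer to the basic game of~\cite{FFMW}, in which a move is allowed whenever a
packing exists. We make no claim about the variants in which a fixed heuristic
decides whether a set of squares fits.

Both bounds for $\poa$ come from bins holding four squares of side close to
$1/3$, one of which may be slightly smaller than $1/3$. For $\spoa$ we show
that a strong equilibrium can only come close to the ratio $\Lambda$ if it has
poorly filled bins with squares slightly larger than $1/4,1/8,1/16,\dots$
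These squares are then available as coalition partners, which forces squares
of other sizes into well filled bins.

\section{The game and preliminary facts}

We denote a square and its side by the same letter, and write $a(X)$ for the
total area of a collection $X$ of squares. We call $X$ \emph{packable} if it
has an axis-parallel packing in the unit square. A \emph{configuration}
partitions the items into packable sets, called bins, and its \emph{social
cost} $\soc$ is the number of bins. The least social cost is $\opt$. The
\emph{load} of a bin $B$ is $a(B)$. An item $s$ pays $s^2/L(s)$, where $L(s)$
is the load of its bin, so the payments add up to $\soc$.

A configuration is a \emph{Nash equilibrium} if no item can pay less by moving
to a bin that remains packable. It is a \emph{strong Nash equilibrium} if no
nonempty set of items can move to one bin, possibly an empty one, so that this
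bin is packable and all the movers pay less. We let $\poa$ be the upper limit,
as $m\to\infty$, of the supremum of $\soc/m$ over all Nash equilibria of
instances with $\opt=m$. Strong Nash equilibria give $\spoa$ in the same way.

As in~\cite{FFMW}, a square is \emph{small}, \emph{medium} or \emph{big} if
its side lies in $(0,1/3]$, $(1/3,1/2]$ or $(1/2,1]$, respectively. We also
call it \emph{thick} if its side exceeds $1/4$. We need three known facts.

\begin{theorem}[Meir and Moser~\cite{MM}]\label{thm:mm}
If the largest square of $X$ has side $\ell\le 1$ and
$a(X)\le\ell^2+(1-\ell)^2$, then $X$ is packable.
\end{theorem}

\begin{lemma}\label{lem:grid}
If $Q$ is packable and $h\ge2$ is an integer, then
$\sum_{s\in Q}(\lceil hs\rceil-1)^2\le(h-1)^2$.
\end{lemma}

\begin{proof}
The interior of $s$ contains at least $(\lceil hs\rceil-1)^2$ of the points
$(i/h,j/h)$ with $0<i,j<h$.
\end{proof}

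\begin{lemma}[see also~\cite{Badger}]\label{lem:five}
If five squares are packable, then their three smallest sides add up to at
most $1$. The converse holds if none of the squares is big.
\end{lemma}

\begin{proof}
In a packing, ``lies entirely to the left of'' is a partial order. On five
elements it has a chain or an antichain of size three. The corresponding
squares have non-overlapping projections on one of the axes. For the converse,
put the two largest squares in one row and the others in a second row.
\end{proof}

\section{Bounds for the pure price of anarchy}

\subsection{A lower bound}

In the equilibria of~\cite{FFMW}, each bin is filled with squares of a single
side $1/i+\eps$. An optimal bin has room for only three squares of side
$1/3+\eps$ next to a big square. We perturb the sides near $1/3$ so that some
optimal bins hold five such squares, while the equilibrium still holds only
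four per bin. Shifted perturbations of this kind go back to the lower bound
for First Fit~\cite{JDUGG}.

\begin{theorem}\label{thm:low}
The price of anarchy of the selfish square packing game is larger than $2.405$.
\end{theorem}

\begin{proof}
Fix a positive integer $n\equiv2\pmod3$ and a small $\eps>0$. For $i\ne3$, a
square of \emph{type $i$} has side $1/i+\eps$. The squares of \emph{type $3$}
are the squares $[j]$ of side $1/3+j\eps/(2n+1)$, for $|j|\le2n+1$. We write
$G=[2n+1]$, so $G$ has side $1/3+\eps$.

The optimal packing has bins of two kinds. There are $(7n+4)/3$ bins of the
first kind, each a copy of the packing of Epstein and van Stee~\cite{EvS} (see
also~\cite[Section~3.2]{FFMW}). This packing exists for all small $\eps$ and
has $n_i$ squares of side $1/i+\eps$, where
\[
\begin{array}{c|cccccccccccc}
i&2&3&4&5&7&8&13&14&18&21&25&43\\\hline
n_i&1&3&2&2&5&2&5&2&1&2&2&24
\end{array}
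\]

There is one bin of the second kind for each $j=1,\dots,n$. It has a square of
type~$2$ in the lower left corner. Its top side is lined, from left to right,
by $[n+j],[-n],[-j]$, whose sides add up to $1$. Its right side is lined in
the same way from bottom to top, the corner square $[-j]$ being shared. The
two copies of $[-n]$ next to the corner do not overlap, since $(n+j)-2n\le0$.
Up to $\eps$, the region $[0,2/3]^2\setminus[0,1/2]^2$ is still free. We put
one square of type~$7$ in its corner and three more in each arm. This leaves a
$2/21\times1/6$ rectangle in each arm, which takes a square of type~$11$ and
one of type~$14$. So here $n_2=1$, $n_3=5$, $n_7=7$ and $n_{11}=n_{14}=2$.

In all these bins we fill the free cells of a very fine $M\times M$ grid with
squares of side $1/M$, called sand. The packing is optimal because each bin
contains a big square.

We now repack the items. The squares of type $3$, which include $7n+4$ copies
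of $G$, form the bins
\begin{gather*}
\{[-j],[n+j+1],[n+j+1],G\}\quad(j=1,\dots,n),\\
\{[n+1],[n+1],G,G\},\qquad\text{and $2n$ copies of }\{[-n],G,G,G\}.
\end{gather*}
For $i\ne3$ the squares of type $i$ are packed $(i-1)^2$ to a bin, and the
sand is packed into full bins. We replicate the instance, arbitrarily many
times, so that all these numbers of bins are integers.

This is a Nash equilibrium. No item enters or leaves a bin of sand. A bin of
type $i$ has load $(1-1/i)^2+O(\eps)$, and a square of type $i'>i$ does not
want to enter it, because
\[
\Bigl(1-\frac1i\Bigr)^2\le\Bigl(\frac{i'-2}{i'-1}\Bigr)^2<1-\frac2{i'}
=\Bigl(1-\frac1{i'}\Bigr)^2-\frac1{i'^2}.
\]
A square of type $i'\le i$ does not fit in it. For $i\neq3$ this follows from
Lemma~\ref{lem:grid}. For $i=3$ it follows from Lemma~\ref{lem:five}: the two
smallest indices in the bin add up to at least $n+1$, and the newcomer is at
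least as large as $[-n]$.

A square of type $i$ pays essentially its share of a bin of $(i-1)^2$ squares;
precisely, the squares of type $i$ pay $1/(i-1)^2$ on average. Sand pays its
area. Hence, as $M\to\infty$ and $\eps\to0$, an optimal bin accounts for
$1+\sum_in_i\bigl((i-1)^{-2}-i^{-2}\bigr)$ bins of the equilibrium. This
exceeds $2.363806$ for the first kind and $2.501133$ for the second. Letting
$n\to\infty$, we get $\poa\ge0.7\cdot2.363806+0.3\cdot2.501133>2.405$.
\end{proof}

\subsection{An upper bound}

We give each square $s$ the weight $w(s)=s^2+\beta(s)$, with a \emph{bonus}
$\beta(s)\ge0$. Put
\[
b_1=\frac9{1260}>0.0071,\qquad b_2=\frac{25}{1260}>0.0198,\qquad
b_3=\frac{57}{1260}>0.0452 .
\]
The function $\beta$ will depend on the equilibrium. The next two lemmas
assume only that
\begin{equation}\label{eq:bonus}
\beta(s)\ge b_1\text{ for }s>1/4,\qquad
\beta(s)\ge b_2\text{ for }s>1/3,\qquad
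\beta(s)\ge b_3\text{ for }s>0.35 .
\end{equation}

We use the algorithm FFDH (First Fit Decreasing Height)~\cite{CGJT} in a strip
of width~$1$. It takes the squares in non-increasing order and appends each
one to the lowest level with enough free width, opening a new level if there
is none. Let $h_1\ge\dots\ge h_m$ be the heights of the levels. Then
\begin{equation}\label{eq:ff}
\text{for $i<j$, the squares of side at least $h_j$ in level $i$ have total
width greater than $1-h_j$.}
\end{equation}

\begin{lemma}\label{lem:high}
If $X$ has no big square and its FFDH packing has height greater than $1$,
then $w(X)\ge3/5$.
\end{lemma}

\begin{proof}
Here $m\ge3$. By~\eqref{eq:ff}, a level $i<m$ has area at least
$h_i^2+h_{i+1}(1-h_i-h_{i+1})$. So levels $2,\dots,m$ together have area at
least
\begin{equation}\label{eq:upperlevels}
h_2^2+\sum_{j\ge3}h_j(1-h_{j-1}).
\end{equation}
Applying~\eqref{eq:ff} for every $j$, we see that level $1$ has area at least
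$h_1^2+h_2(1-h_1-h_2)+\sum_{j\ge3}h_j(h_{j-1}-h_j)$. We add the two bounds and
use $\sum_{j\ge3}h_j>1-h_1-h_2\ge0$ to obtain
\begin{align}
a(X)&\ge h_1^2+h_2(1-h_1)+(1-h_3)(1-h_1-h_2)\label{eq:F1}\\
&\ge\tfrac12+(\tfrac12-h_1)^2+(\tfrac12-h_2)^2.\label{eq:F2}
\end{align}
By~\eqref{eq:bonus}, every medium square satisfies
$(\frac12-s)^2+\beta(s)\ge0.0423$. By~\eqref{eq:ff}, a level $i<m$ has at
least two squares of side at least $h_{i+1}$, and at least three if
$h_i\le1/3$.

\case{1} $h_2>1/3$. There are three medium squares, and~\eqref{eq:F2} gives
$w(X)\ge\frac12+2\cdot0.0423+b_2>0.6$.

\case{2} $1/4<h_3\le h_2\le1/3$. Levels $2$ and $3$ contain at least four
thick squares, and~\eqref{eq:F2} gives
$w(X)\ge\frac12+\frac1{36}+4b_1+\min\{\frac1{36}+3b_1,\ 0.0423+b_1\}>0.6$.

\case{3} $h_3\le1/4<h_2\le1/3$. The bound~\eqref{eq:F1} does not increase if
we first replace $h_3$ by $1/4$ and then $h_2$ by $1/3$. Thus
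$a(X)\ge h_1^2-\frac{13}{12}h_1+\frac56$. This is at least $0.5833$, $0.5766$
and $0.5416$ for $h_1$ at most $1/3$, $0.35$ and $1/2$, respectively. Adding
the bonus $\beta(h_1)+2b_1$ gives more than $0.6$ each time.

\case{4} $h_2\le1/4$. If $h_1\notin(1/4,1/3]$, then~\eqref{eq:F2} gives
$w(X)\ge\frac9{16}+0.0423>0.6$. So let $h_1\in(1/4,1/3]$. If $h_2\le0.24$, it
gives $w(X)\ge\frac12+\frac1{36}+0.26^2+b_1>0.6$. If $h_2>0.24$, we bound the
area of level $1$ by $h_1^2+2h_2^2$ and use~\eqref{eq:upperlevels}:
\[
a(X)\ge h_1^2+3h_2^2+\tfrac34(1-h_1-h_2)
\ge\tfrac{39}{64}-3h_2(\tfrac14-h_2)>0.6.\qedhere
\]
\end{proof}

When FFDH succeeds, we gain room for a further square by sliding the smallest
squares of the levels together.

\begin{lemma}\label{lem:block}
Let $X$ consist of at least five squares, none of them big, and let
$z\le\min X$. If $X\cup\{z\}$ is not packable, then $w(X)\ge3/5$.
\end{lemma}

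\begin{proof}
By Lemma~\ref{lem:high}, we may assume that FFDH packs $X$ in one bin. Every
level then has width greater than $1-z$. Let $z_1\ge\dots\ge z_m$ be the
smallest squares of the levels. Restack the levels in this order, and push
each $z_i$ against the right wall. The only squares below $z_i$ are now
$z_1,\dots,z_{i-1}$. So all the $z_i$ slide down into one stack, above which a
column of width $z_m\ge z$ is free. Since $z$ does not fit there,
\[
z_1+\dots+z_m>1-z,\qquad\text{and so}\qquad
a(X)>(1-z)(z_1+\dots+z_m)>(1-z)^2.
\]
This suffices for $z\le1/5$. Let $z>1/5$. If some level has four or more
squares, its width is at least $4z$, and
$a(X)\ge(1-z)^2+z(5z-1)\ge5/8$. Otherwise every level contains a thick square,
either because $z>1/4$ or because its width exceeds $3/4$. Hence
$m\in\{2,3\}$.

Suppose $m=3$. Then $z\le 1/3$ and $a(X)\ge(1-z)\max\{1-z,3z\}\ge9/16$.
By~\eqref{eq:ff} there are at least five thick squares, and at least seven if
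no square is medium. So $w(X)\ge9/16+\min\{b_2+4b_1,7b_1\}>0.6$.

Suppose $m=2$. Then $z_1+2z_2>1$, so $z_1>1/3$ and $z_2>1/4$. The level of
$z_1$ consists of two medium squares. The other level has three squares, so
$z_2\le1/3$. Therefore $a(X)\ge2(1-2z_2)^2+3z_2^2\ge5/9$, and
$w(X)\ge5/9+2b_2+3b_1>0.6$.
\end{proof}

It remains to handle bins with four squares, and these determine the choice
of~$\beta$.

\begin{theorem}\label{thm:up}
The price of anarchy of the selfish square packing game is at most $5/2$.
\end{theorem}

\begin{proof}
Fix a Nash equilibrium. A \emph{quartet} is a bin of four squares
$1/2\ge s_1\ge s_2\ge s_3\ge s_4$ with $s_3+2s_4>1$. In a quartet $s_3>1/3$
and $s_4>1/4$. If $s_4\le1/3$, the load exceeds $3(1-2s_4)^2+s_4^2$, which is
decreasing on this range. So the load of a quartet always exceeds $4/9$, and
it exceeds $0.57$ if $s_4\le0.3$.

Call a quartet \emph{light} if its load is less than $8/15$. Let $y$ be the
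minimum of $1/3$ and all sides occurring in light quartets, so that
$0.3<y\le1/3$. Define
\[
\begin{array}{c|ccccc}
s\in&(0,\frac14]&(\frac14,y)&[y,\frac{1-y}2]&(\frac{1-y}2,\frac12]&(\frac12,1]\\[2pt]\hline
\beta(s)&0&b_1&b_2&b_3&7/20
\end{array}
\]
This function satisfies~\eqref{eq:bonus}.

\medskip\noindent Claim A: \emph{Every packable set has weight at most $3/2$.}

\smallskip\noindent\emph{Proof of the claim.}
We apply Lemma~\ref{lem:grid} with $h=4$ and $h=3$. Without a big square, the
total bonus is at most $9b_3<1/2$. Next to a big square there are at most five
thick squares, and at most three of them are medium. If three have bonus
$b_3$, then none has bonus $b_2$, by Lemma~\ref{lem:five}. So their total
bonus is at most $\max\{3b_3+2b_1,\ 2b_3+3b_2\}=3/20$, and the weight is at
most $1+7/20+3/20$.

\medskip\noindent Claim B: \emph{All quartets but at most one have weight at
least $3/5$.}

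\smallskip\noindent\emph{Proof of the claim.}
A quartet that is not light has weight at least $8/15+3b_2+b_1=3/5$. If
$y<1/3$, take an item of side $y$ in a light quartet. As $4/9+y^2>8/15$, it
would gain by moving to any other light quartet, so it does not fit there. By
Lemma~\ref{lem:five}, these quartets satisfy $s_3+s_4+y>1$, and hence
$s_3>(1-y)/2$. If $y=1/3$, the last inequality holds for all quartets. Since
$s_4\ge y$, the weight is at least $4/9+3b_3+b_2=3/5$.

\medskip
Now fix $\eta\in(0,1/4)$ and divide the bins without big squares into groups.
One group consists of the bins that contain a square of side at most $\eta$.
In it we choose such a square $z$ from a bin of least load. The other bins are
grouped by load, into half-open intervals of length $\eta^2$, and in each of
these groups we let $z$ be a smallest item. In every group, $z$ would gain by
moving to any other bin $B$ of the group. Hence $Z=B\cup\{z\}$ is not
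packable, and in particular $|Z|\ge5$.

If $|Z|\ge6$, we apply Lemma~\ref{lem:block} to $Z$ minus a smallest square.
As $z\le\max\{\min B,\eta\}$, this gives $w(B)\ge3/5-\eta^2$. If $|Z|=5$, the
three smallest sides of $Z$ add up to more than $1$. Then at most one of them
is below $1/4$, so $z\le\min B$ and $B$ is a quartet. Finally, a bin with a
big square has weight at least $1/4+7/20=3/5$. Claims A and~B now yield
\[
(3/5-\eta^2)\bigl(\soc-O(\eta^{-2})\bigr)\le\tfrac32\,\opt .
\]
We let $\opt\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{corollary}
The selfish square packing game satisfies $2.405<\poa\le2.5$.
\end{corollary}

\section{The value of the strong price of anarchy}

Throughout this section $h$, $H$, $k$ and $K$ are powers of two. In this
notation $\Lambda=\sum_{h\ge2}(2h-3)/(h-1)^2$.

The lower bound is known. For $2\le h\le H$, take squares of side
$H/(h(H-1))$. One bin holds $2h-3$ squares of each of these sizes, and the
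packing with $(h-1)^2$ equal squares per bin is a strong Nash equilibrium.
This gives the following result, and hence $\spoa\ge\Lambda$.

\begin{theorem}[Fernandes et al.~{\cite[Section 4.2]{FFMW}}]\label{thm:slow}
For every $H\ge4$, we have $\spoa\ge\sum_{2\le h\le H}(2h-3)/(h-1)^2$.
\end{theorem}

\subsection{Regular items}

In a strong Nash equilibrium, every nonempty packable set $T$ of items has a
member $s$ with $L(s)\ge a(T)$, since otherwise $T$ would move to an empty
bin. This is the only property we use. We first extend it to sets in which
items are repeated.

Fix $\eps\in(0,0.01]$, and put $\kappa=(1-\eps)^{-3}$ and
$\lambda(s)=\min\{1,\kappa L(s)\}$. Constants hidden in $O(1)$ depend only
on~$\eps$.

\begin{lemma}\label{lem:reg}
The items of a strong Nash equilibrium can be divided into \emph{regular} and
\emph{exceptional} ones so that the following holds. The exceptional items
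have total area $O(1)$ and pay $O(1)$ in total. Every nonempty packable
multiset $T$ of copies of regular items satisfies
$a(T)\le\max_{s\in T}\lambda(s)$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:mm}, two bins of load at most $1/4$ could merge. So there
is at most one such bin, and it suffices to bound the exceptional area.

An item $s\le\eps$ is exceptional if $L(s)\le(1-\eps)^2$. These items have
total area at most $(1-\eps)^2$. Otherwise some of them would have total area
in $((1-\eps)^2,(1-\eps)^2+\eps^2]$, and would move to an empty bin by
Theorem~\ref{thm:mm}. The other items $s\le\eps$ have $\lambda(s)=1$, so we
may assume that $T$ contains none of them.

Divide the items $s>\eps$ into $O(1)$ classes so that, within a class, both
the sides and the loads agree up to a factor $1-\eps$. The
$\lceil\eps^{-2}\rceil$ smallest items of each class are exceptional (all of
them, if there are fewer). As $|T|<\eps^{-2}$, we can replace the members of
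$T$ by distinct exceptional items of the same classes. The new set is packable
and has area at least $(1-\eps)^2a(T)$. One of its members has at least this
load, and the item it replaced has load at least $(1-\eps)^3a(T)$.
\end{proof}

We therefore have $\soc\le\kappa W+O(1)$, where
\[
W=\sum_{s\text{ regular}}\frac{s^2}{\lambda(s)} .
\]
The next estimate is the analogue of the logarithmic bound for Subset
Sum~\cite{CP}.

\begin{lemma}\label{lem:log}
For $0<c\le1$, we have
$\sum_{s\text{ regular}}s^2/\max\{\lambda(s),c\}\le(1-\ln c)\,\opt$.
\end{lemma}

\begin{proof}
In a given optimal bin, let $R(u)$ be the area of the regular items with
$\lambda(s)\le u$. By Lemma~\ref{lem:reg}, $R(u)\le u$. The contribution of
the bin is $R(1)+\int_c^1R(u)u^{-2}\,du\le1-\ln c$.
\end{proof}

We shall apply this lemma with the thresholds
\[
c_2=0.62\qquad\text{and}\qquad c_K=1-\frac4{5K}\quad(K\ge4).
\]
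For $k\ge4$, a \emph{$k$-filler} is a regular item $s$ with
$1/k<s\le1/(k-1)$ and $\lambda(s)<c_{k/2}$. Lemma~\ref{lem:reg} gives
$(k-1)^2s^2<c_{k/2}$ for such an item. Hence $t=ks$ satisfies
\begin{equation}\label{eq:t}
1<t<1+\frac1{5k}.
\end{equation}
For $k=4$ this follows from $9t^2<9.92$. For $k\ge8$ it follows from
$(k-1)t<\sqrt{k^2-1.6k}<k-0.8-0.32/k$.

\subsection{Packings with two sizes}

This subsection is purely geometric. We fix $k\ge4$, scale the bin to side
$k$, and pack copies of a square $x\le2$ and of a square $t$
satisfying~\eqref{eq:t}. Put
\[
\theta=kt-k<\tfrac15,\qquad g=k-(k-1)t=t-\theta,\qquad
p=\lfloor k/x\rfloor,\qquad\gamma=k-px<x .
\]
Note that $4/5<g<1$ and $tg\le1$. A packing of area $A$ has \emph{deficiency}
$\delta=(k^2-A)/(2k)$. The \emph{plain grid} of $p^2$ copies of $x$ has
$\delta\le\gamma$.

Suppose $\rho=k-jx-rt\ge0$. The \emph{frame} $F_x(j,r)$ is obtained as
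follows. Push the plain grid into the upper right corner, keep only its top
$j$ rows and its rightmost $j$ columns, and put an $r\times r$ grid of copies
of $t$ in the lower left corner. The area is $(p^2-(p-j)^2)x^2+r^2t^2$. With
$\alpha=jx/k$, expanding gives
\begin{equation}\label{eq:Fx}
\delta=\alpha\gamma+(1-\alpha)\rho-\frac{\rho^2}{2k}
\le\alpha\gamma+(1-\alpha)\rho .
\end{equation}
Exchanging the two sizes gives the frame $F_t(j,r)$, with $\rho=k-jt-rx$ and
with $g$ in place of $\gamma$. Since $tg\le1\le t$, it satisfies
\begin{equation}\label{eq:Ft}
\delta\le\frac jk+\Bigl(1-\frac jk\Bigr)\rho .
\end{equation}

Our first lemma says that a smaller square combines well with $t$, unless its
side is slightly larger than $1/2$.

\begin{lemma}\label{lem:small}
If $x\le1$ and $x\notin(\frac12,\frac k{2k-1}]$, then some packing of copies
of $x$ and $t$ has $\delta\le2/5$.
\end{lemma}

\begin{proof}
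In view of the plain grid, we may assume $\gamma>2/5$, and so $x>2/5$.

\case{1} $x\le1/2$. Put $e=t-2x$ and $i=\lceil\theta/e\rceil$. From
$2/5<\gamma\le k-2kx<ke$ we get $i\le k/2$. The frame $F_x(2i,k-i)$ has
$\rho=ie-\theta$. If $i=1$, then $\rho=g-2x<1/5$; otherwise
$\rho<e<\theta<1/5$. As $\alpha\le1/2$ and $\gamma<1/2$, we obtain
$\delta\le0.35$.

\case{2} $k/(2k-1)<x<0.65$. Put $e=2x-t$ and $D=x-\gamma=(p+1)x-k$. Since
$p\le2k-2$, we have $ke=2kx-k-\theta\ge D+x-\theta$.

Suppose first that $x-\theta\ge3D$. Then $j=\lceil D/e\rceil\le k/4$, and
$F_t(j,p+1-2j)$ has $\rho=je-D<e$. If $e\le1/5$, then~\eqref{eq:Ft} gives
$\delta\le2/5$. If $e>1/5$, then $x>0.6$. This forces $k\ge8$, as $k=4$ would
give $\gamma\le4-6x<2/5$. It also forces $j=1$, as $D>e$ would give
$x-\theta>3e$, that is, $5x<3t-\theta\le3$. Now $e<0.3$, and
$\delta\le\frac18+\frac78\cdot0.3<2/5$.

Suppose next that $x-\theta<3D$, that is, $2x>3\gamma-\theta$. Since
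$g\le1-\theta/2$, the frame $F_x(1,k-1)$ has
$\rho=g-x<1-\frac32\gamma<\gamma$. As $\alpha<1/4$, we obtain
$\delta\le\frac14\gamma+\frac34(1-\frac32\gamma)<2/5$.

\case{3} $0.65\le x\le g$. The frame $F_x(1,k-1)$ has $\rho\le1-x$, so
$\delta\le1-x+x(2x-1)/4$. This convex function is below $2/5$ at $x=0.65$ and
at $x=1$.

\case{4} $g<x\le1$. Put $e=t-x<\theta$ and $j=\lceil\theta/e\rceil$, so that
$2\le j\le k$. The frame $F_x(j,k-j)$ has $\rho=je-\theta<e$, and
$\gamma\le k-kx<ke$. If $j\ge3$, then
$\delta\le(j+1)e\le\theta(j+1)/(j-1)<2/5$. If $j=2$, then
$\delta\le\frac15+\frac2k(\gamma-\frac15)\le\frac25$, because $\gamma<1$
always and $\gamma<4(1-g)<0.6$ when $k=4$.
\end{proof}

For larger squares we compare the waste with a weight derived from
Lemma~\ref{lem:grid}. For $K\ge4$ and an unscaled side $s\le1$, put
\[
\mu_h(s)=\frac{\lceil hs\rceil-1}h,\qquad
\sigma_h=\frac{2h-1}{(h-1)^2},\qquad
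\tau_K=\frac1{c_K}-1=\frac4{5K-4},
\]
and
\begin{equation}\label{eq:Phi}
\Phi_K(s)=\sum_{2\le h\le K}\sigma_h\bigl(\mu_h(s)^2-\mu_{h/2}(s)^2\bigr)
+\tau_K\bigl(s^2-\mu_K(s)^2\bigr).
\end{equation}
All terms are nonnegative, since $0=\mu_1\le\mu_2\le\mu_4\le\dots<s$.

\begin{lemma}\label{lem:large}
Let $1<x\le2$, $K\ge k$ and $S=k^2\Phi_K(x/k)$. There is a packing of copies
of $x$ and $t$, which is the plain grid or has $\delta\le3/4$, whose area $A$
satisfies
\begin{equation}\label{eq:goal}
x^2\Bigl(\frac{k^2}A-1\Bigr)\le S .
\end{equation}
\end{lemma}

\begin{proof}
We first show that $S\ge\sigma_k+b/k$, where
\[
\begin{array}{c|ccccc}
&x>1&x>5/4&x>11/8&x>3/2&x>7/4\\\hline
b&0&0.225&0.34&1&1.575
\end{array}
\]
We have $\mu_{k/2}=0$ and $k\mu_k=1$, so the terms with $h\le k$ contribute
$\sigma_k$ to $S$. The remaining terms split $x^2-1$ into increments. Those up
to $(k\mu_H)^2$ have coefficient at least $1.6/H$, and at least $2/H$ if
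$K\ge H$. Taking $H=4k$ and $H=2k$ gives the entries $0.225$ and $1$. For
$x>11/8$ we get $0.5\cdot\frac9{16}+0.2\cdot\frac{21}{64}$ if $K\ge4k$, and
$0.4\cdot\frac{57}{64}$ otherwise. For $x>7/4$ we get
$\frac54+0.4\cdot\frac{13}{16}$ if $K\ge2k$, and $0.8\cdot\frac{33}{16}$
otherwise.

Since $\sigma_k\ge2/k+3/k^2$, inequality~\eqref{eq:goal} follows from
\begin{equation}\label{eq:crit}
2\delta x^2\le(2+b+3/k)(1-2\delta/k).
\end{equation}
Once $\delta$ is replaced by a constant upper bound, the right side is concave
in $1/k$. So on a range $k\ge k_0$ it suffices to evaluate it at $k=k_0$ and
at $k=\infty$.

\case{1} $x\le k/(k-1)$. For the plain grid, the left side of~\eqref{eq:goal}
is $k^2/(k-1)^2-x^2<\sigma_k$.

\case{2} $k/(k-1)<x\le5/4$, so $k\ge8$. If $\gamma\le x^{-2}$, the plain grid
suffices, because $(1-\gamma/k)^{-2}-1\le\gamma\sigma_k$ for $0\le\gamma\le1$,
by convexity. Otherwise $D=x-\gamma<x-x^{-2}\le3(x-1)$. By~\eqref{eq:t},
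$e=x-t>\frac45(x-1)$, so $j=\lceil D/e\rceil\le4$. The frame $F_t(j,p+1-j)$
has $\rho=je-D<e<1/4$, and hence $\delta\le5/8$. The left side
of~\eqref{eq:crit} is below $1.96$, and the right side is at least~$2$.

\case{3} $x\le3/2$ and $2x+(k-3)t>k$. Then $x>1.4$, and $x>1.475$ if $k=4$.

We need the following \emph{corner pattern}. A square of side at least
$\max\{2u,u+2v,3v\}$ holds two squares $u$ and seven squares $v$. The squares
$u$ go in opposite corners, a $2\times2$ block of squares $v$ goes in the
third corner, and three more squares $v$ form an L in the fourth.

Divide the bin into $(2k-1)^2$ equal cells. A $3\times3$ block of cells holds
$x$, and a $2\times2$ block holds $t$. Write $2k-1=d+6m$ with $d\in\{3,7\}$,
and cut the bin into a $d\times d$ square, two $d\times6m$ rectangles and a
$6m\times6m$ square. The first part is one $3\times3$ block if $d=3$, and
receives the corner pattern if $d=7$. Each rectangle is tiled by a row of
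$3\times3$ blocks and, if $d=7$, two rows of $2\times2$ blocks. The last part
is tiled by $2\times2$ blocks.

The numbers $(N_x,N_t)$ of blocks of the two sizes are $(4m+1,9m^2)$ if $d=3$,
and $(4m+2,9m^2+12m+7)$ if $d=7$. No cell is uncovered if $d=3$, and three are
if $d=7$. In both cases $3N_x\le4k-5$ and $N_t\ge(k-2)^2>(k-1)(k-3)$. With
$y=3/2-x$, the hypothesis of this case reads $t>1+2y/(k-3)$. Therefore
\[
A\ge N_x\Bigl(\frac94-3y\Bigr)+N_t\Bigl(1+\frac{4y}{k-3}\Bigr)
\ge\frac94N_x+N_t\ge\frac{(2k-1)^2-3}4,
\]
and so $\delta\le\frac12+\frac1{4k}$.

For $k\ge16$, the left side of~\eqref{eq:crit} is below $2.33$, and the right
side is at least $2.34$. For $k=8$ we have $d=3$ and $A\ge56.25$, so the left
side of~\eqref{eq:goal} is at most $0.31<\sigma_8+0.34/8$. For $k=4$ we have
$A\ge11.5$, so it is at most $81/92<0.881$. In this last case
$4\mu_h=1,\frac54,\frac{11}8,\frac{23}{16}$ for $h=8,16,32,64$. Using
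$x>1.475$ in~\eqref{eq:Phi}, we find that $S$ exceeds $1$, $0.908$, $0.887$,
$0.884$ for $K=4,8,16,32$, and exceeds $0.882$ for $K\ge64$.

\case{4} $k\ge16$, $5/4<x\le3/2$ and $2x+(k-3)t\le k$. The frame $F_x(2,k-3)$
has $\rho\le3-2x$ and $\alpha\le3/16$. So $\delta\le(39-23x)/16<0.641$. As
$x^2(39-23x)$ decreases on this range, the left side of~\eqref{eq:crit} is
below $2.01$. The right side exceeds $2.2$.

\case{5} $k\ge16$ and $x>3/2$. Put $y=2-x$, $e=2t-x=y+2\theta/k$ and
$j=\lceil\theta/e\rceil\le k/2$. We use $F_x(j,k-2j)$, for which
$\rho=je-\theta<e$.

If $j=1$, then $\rho\le y$ and $\alpha\le1/8$, so $\delta\le(7-3x)/4\le5/8$.
As $x^2(7-3x)$ is largest at $x=14/9$, the left side of~\eqref{eq:crit} is
below $2.83$. The right side exceeds $2.9$.

If $j\ge2$, then $(j-1)e<\theta$. Hence $y<(k-2)/(5k)$ and $b=1.575$. Also
$\gamma\le ky/2$, because $p\ge k/2$. For $y\le0.1$ we get
$\delta\le jy+e\le\theta+2y+\frac1{40}\le0.425$. For $y>0.1$ we have $j=2$,
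$\rho<1/5$ and $x<1.9$. Moreover $(\gamma-\frac15)/k\le0.075$, since
$\gamma<1.4$ for $k=16$ and $\gamma<2$ always. So
$\delta\le0.2+3.8\cdot0.075=0.485$. In both situations the left side
of~\eqref{eq:crit} is below $3.51$, and the right side exceeds $3.53$.

\case{6} $k=4$, and Cases 1 and 3 do not apply. If $x\le3/2$, the frame
$F_t(1,2)$ has $A=4x^2+5t^2>12$, and the left side of~\eqref{eq:goal} is below
$3/4<\sigma_4$. If $x>3/2$, then $S>1$. For $x\le7/4$ the corner pattern has
$A\ge2x^2+7$, and $x^2(9-2x^2)/(2x^2+7)<1$. For $x>7/4$ the plain grid gives
$4-x^2<1$.

\case{7} $k=8$, $x>5/4$, and Case 3 does not apply. We use the packings below.
The third one exists because Case~3 is excluded, and the other frames exist
because $t<1.025$.
\[
\begin{array}{c|c|c|c}
x\in&\text{packing}&A&A>\\\hline
(5/4,\,4/3]&\text{plain grid}&36x^2&56\\
(4/3,\,1.395]&F_t(1,5)&25x^2+13t^2&56\\
(1.395,\,1.5]&F_x(2,5)&16x^2+25t^2&56\\
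(1.5,\,1.6]&\text{plain grid}&25x^2&56\\
(1.6,\,1.64]&F_t(3,3)&9x^2+33t^2&56\\
(1.64,\,1.72]&F_t(1,4)&16x^2+13t^2&56\\
(1.72,\,1.85]&F_x(1,6)&7x^2+36t^2&56.7\\
(1.85,\,1.95]&F_x(2,4)&12x^2+16t^2&57\\
(1.95,\,2]&\text{plain grid}&16x^2&57
\end{array}
\]
On the intervals $(\frac54,\frac32]$, $(\frac32,\frac74]$ and $(\frac74,2]$,
the left side of~\eqref{eq:goal} is thus below $0.322$, $0.423$ and $0.492$,
respectively. There $\sigma_8+b/8$ exceeds $0.334$, $0.431$ and $0.502$.
\end{proof}

\subsection{The matching upper bound}

\begin{theorem}\label{thm:sup}
The strong price of anarchy of the selfish square packing game is at most
$\Lambda$.
\end{theorem}

\begin{proof}
Fix a strong Nash equilibrium. Since $\kappa\to1$ as $\eps\to0$, it suffices
to prove that $W\le\Lambda\,\opt+O(1)$.

\case{1} There is no $4$-filler.

Every small regular item $s$ then has $\lambda(s)\ge0.62$. For $s\le1/4$ this
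follows from Lemma~\ref{lem:reg}, as a grid of copies of $s$ covers area at
least $16/25$. The function $\lambda$ is constant on each bin, and we call a
bin \emph{low} if its value there is less than $0.62$.

Suppose some low bin has no big square, contains a regular item, and has
exceptional area at most $0.01$. Its regular items are medium, so there are at
most four. Let $s$ be the largest. Then $4s^2\le\lambda(s)<0.62$, so $s<0.4$
and
\[
\lambda(s)\le\kappa(4s^2+0.01)<4s^2+0.03<\tfrac14+3s^2 .
\]
A regular big item $s'\le0.6$ is packable with three copies of $s$, so
Lemma~\ref{lem:reg} gives $\lambda(s')>\frac14+3s^2>\frac7{12}$. Larger items
have $\lambda>0.36$, and regular medium items have $\lambda>4/9$. So
$\lambda\ge0.36$ on all regular items, and Lemma~\ref{lem:log} yields
$W\le(1-\ln0.36)\,\opt<2.03\,\opt$.

Suppose now that there is no such bin. Then only $O(1)$ low bins without a big
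square contain regular items, and each contributes at most $1$ to $W$. At most
$\opt$ bins contain a big square. If such a bin is low, its value $\lambda$ is
at least its load, which exceeds $1/4$. Hence on this bin
\[
\sum s^2\Bigl(\frac1\lambda-\frac1{0.62}\Bigr)\le1-\frac\lambda{0.62}
\le1-\frac{0.25}{0.62}.
\]
Lemma~\ref{lem:log} with $c=0.62$ gives
$W\le(2-\frac{0.25}{0.62}-\ln0.62)\,\opt+O(1)\le2.075\,\opt+O(1)$.

\case{2} There is a $4$-filler.

Let $K$ be largest such that a $k$-filler exists for each $k=4,8,\dots,K$, and
put $c=c_K$. We claim that every regular item $s$ with $\lambda(s)<c$
satisfies
\begin{equation}\label{eq:item}
s^2\Bigl(\frac1{\lambda(s)}-1\Bigr)\le\Phi_K(s).
\end{equation}

First we show that $s>1/K$. Since there is no $2K$-filler,
$s\notin(\frac1{2K},\frac1{2K-1}]$. If $s\le1/K$, then Lemma~\ref{lem:small}
packs copies of $s$ and of a $K$-filler into a unit bin with area at least
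$1-\frac4{5K}=c$. Both items have $\lambda<c$, contrary to
Lemma~\ref{lem:reg}.

If $s$ is big, the left side of~\eqref{eq:item} is at most
$1-s^2<3/4=\sigma_2\mu_2(s)^2$. Otherwise $1<ks\le2$ for some $k$ with
$4\le k\le K$. We apply Lemma~\ref{lem:large} to $x=ks$ and a scaled
$k$-filler. The resulting packing either avoids the filler or has
$A/k^2\ge1-\frac3{2k}>c_{k/2}$. In both cases Lemma~\ref{lem:reg} gives
$\lambda(s)\ge A/k^2$, and~\eqref{eq:item} follows from~\eqref{eq:goal}. This
proves the claim.

Put $\omega_h=\sigma_h-\sigma_{2h}$ for $h<K$, and
$\omega_K=\sigma_K-\tau_K$. These numbers are positive, and
$\Phi_K(s)=\tau_Ks^2+\sum_{2\le h\le K}\omega_h\mu_h(s)^2$. By the claim,
every regular item satisfies
\[
\frac{s^2}{\lambda(s)}\le\frac{s^2}{\max\{\lambda(s),c\}}
+\sum_{2\le h\le K}\omega_h\mu_h(s)^2 .
\]
By Lemma~\ref{lem:grid}, the sum of $\mu_h(s)^2$ over an optimal bin is at
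most $\ell_h=(1-1/h)^2=1/(1+\sigma_h)$. For $h<K$ we have
$\omega_h\ell_h=1-\ell_h/\ell_{2h}=(4h-3)/(2h-1)^2$, which is the term of
$\Lambda$ with index $2h$. Also $\omega_K\ell_K=1-\ell_K/c$. Together with
Lemma~\ref{lem:log}, this gives
\begin{equation}\label{eq:final}
\frac W{\opt}\le\sum_{2\le h\le K}\frac{2h-3}{(h-1)^2}
+\Bigl(1-\frac{\ell_K}c-\ln c\Bigr).
\end{equation}

It remains to compare the last term with the tail of $\Lambda$. Let
$v=1/K\le1/4$. Then
\[
1-\frac{\ell_K}c=1.2v-\frac{0.04v^2}{1-0.8v}\le1.2v-0.04v^2-0.032v^3,
\qquad-\ln c\le0.8v+0.32v^2+0.214v^3 .
\]
So the last term of~\eqref{eq:final} is at most $2v+0.326v^2$. On the other
hand,
\[
\sum_{h\ge2K}\frac{2h-3}{(h-1)^2}
=\sum_{h\ge2K}\Bigl(\frac2h+\frac1{h^2}-\frac1{h^2(h-1)^2}\Bigr)
\ge2v+\frac{48}{49}\cdot\frac{v^2}3>2v+0.326v^2 .
\]
Hence $W\le\Lambda\,\opt$.
\end{proof}

Theorems~\ref{thm:slow} and~\ref{thm:sup} together give the exact value.

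\begin{corollary}
The selfish square packing game satisfies
$\spoa=\sum_{i\ge1}(2^{i+1}-3)/(2^i-1)^2=2.07605\ldots$
\end{corollary}

\section{Concluding remarks}

In one dimension, allowing coalitions lowers the price of anarchy by less than
$0.04$~\cite{EK,EKM}. Our results show that for squares it lowers it by more
than $0.32$.

We have not determined $\poa$. The two extreme cases in Claim~A of
Theorem~\ref{thm:up} are the two kinds of optimal bins in
Theorem~\ref{thm:low}, so both proofs treat the squares near $1/3$ in the same
way. The upper bound, however, charges every square of side at most $1/4$ at
the flat rate of $5/3$ times its area. A finer treatment of these squares is
the natural next step.

The upper bounds of~\cite{FFMW} also hold when moves are decided by the Next
Fit Decreasing Height algorithm. Our proofs use packings that this algorithm
does not find, and we leave open whether our bounds extend to that game. We
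also do not know whether sides close to powers of $1/2$ give the worst strong
equilibria for cubes.

\begin{thebibliography}{99}

\bibitem{Badger} M.~Badger. Axis-parallel square packing with an exact formula
for optimal packing of seven squares. arXiv:2610.22622, 2026.

\bibitem{Bilo} V.~Bil\`o. On the packing of selfish items. In \emph{Proc.\
IPDPS}, IEEE, 2006.

\bibitem{CP} A.~Caprara and U.~Pferschy. Worst-case analysis of the subset sum
algorithm for bin packing. \emph{Oper.\ Res.\ Lett.}, 32:159--166, 2004.

\bibitem{CGJT} E.~G. Coffman, Jr., M.~R. Garey, D.~S. Johnson, and R.~E.
Tarjan. Performance bounds for level-oriented two-dimensional packing
algorithms. \emph{SIAM J.\ Comput.}, 9:808--826, 1980.

\bibitem{DE} G.~D\'osa and L.~Epstein. A new lower bound on the price of
anarchy of selfish bin packing. \emph{Inform.\ Process.\ Lett.}, 150:6--12,
2019.

\bibitem{EK} L.~Epstein and E.~Kleiman. Selfish bin packing.
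\emph{Algorithmica}, 60(2):368--394, 2011.

\bibitem{EKM} L.~Epstein, E.~Kleiman, and J.~Mestre. Parametric packing of
selfish items and the Subset Sum algorithm. \emph{Algorithmica},
74(1):177--207, 2016.

\bibitem{EvS} L.~Epstein and R.~van Stee. Bounds for online bounded space
hypercube packing. \emph{Discrete Optim.}, 4(2):185--197, 2007.

\bibitem{FFMW} C.~G. Fernandes, C.~E. Ferreira, F.~K. Miyazawa, and
Y.~Wakabayashi. Prices of anarchy of selfish 2D bin packing games.
\emph{Int.\ J.\ Found.\ Comput.\ Sci.}, 30(3):355--374, 2019. Section numbers
refer to arXiv:1707.07882.

\bibitem{JDUGG} D.~S. Johnson, A.~Demers, J.~D. Ullman, M.~R. Garey, and R.~L.
Graham. Worst-case performance bounds for simple one-dimensional packing
algorithms. \emph{SIAM J.\ Comput.}, 3:299--325, 1974.

\bibitem{KMW} Y.~Kohayakawa, F.~K. Miyazawa, and Y.~Wakabayashi. A tight lower
bound for an online hypercube packing problem and bounds for prices of anarchy
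of a related game. In \emph{Proc.\ LATIN}, 2018. arXiv:1712.06763.

\bibitem{KP} E.~Koutsoupias and C.~H. Papadimitriou. Worst-case equilibria. In
\emph{Proc.\ STACS}, pages 404--413, 1999.

\bibitem{MM} A.~Meir and L.~Moser. On packing of squares and cubes.
\emph{J.\ Combin.\ Theory}, 5, 1968.

\bibitem{MMSW} M.~A. Mini, F.~K. Miyazawa, G.~M. Silva, and Y.~Wakabayashi.
Improved upper bounds for dynamic bin packing of general, unit-fraction, and
power-fraction squares. arXiv:2609.07913, 2026.

\bibitem{YZ} G.~Yu and G.~Zhang. Bin packing of selfish items. In
\emph{Proc.\ WINE}, pages 446--453, 2008.

\end{thebibliography}

\end{document}
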